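\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\GSIP}{{\normalfont\textsf{GSIP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Fact}{Fact}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Exmp}{Example}

\title{Approximating Invitations with Simple Preferences:\\ Tight Tradeoffs under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer must choose a guest list from $n$ agents, each of whom names at most $\alpha$ agents who must attend and at most $\beta$ who must not. Lee and Shoham showed that finding a largest individually rational or stable invitation is NP-hard for $\alpha=\beta=1$, even with simple preferences, under which every number of attendees is acceptable. For simple preferences, and assuming the randomized Exponential Time Hypothesis, we determine the best exponent $\delta$ such that the largest individually rational invitation can be approximated within $O(n^{\delta})$ in time $2^{O(n^\tau)}$, for every rational $0<\tau<1$. For constant $\beta\ge1$, it is $\max_{k\in\mathbb N}\{k/(k+1)-k\tau/2\}$ if $\alpha=1$, and $1-\tau$ if $\alpha\ge2$. We also determine it when $\beta$ is a power of $n$. In polynomial time, approximation within $n^{1-\eps}$ is NP-hard already for $\alpha=\beta=1$. All of these results hold for stable invitations when rejections are mutual.
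\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a host is drawing up the guest list for a reception and wants it to be as long as possible. One candidate will come only with her business partner. Another will stay home if his rival is there. A list is \emph{individually rational} if the conditions of everyone on it are met, and \emph{stable} if, in addition, nobody who was left out would like to join. Lee and Shoham~\cite{LS} call the search for a longest stable list the \emph{General Stable Invitation Problem} (\GSIP). They classify it by two numbers: each agent requires at most $\alpha$ others and rejects at most $\beta$ others. Their central hardness theorem says that the problem is NP-hard for $\alpha=\beta=1$, under either solution concept, even if the agents accept any number of attendees. Such preferences are called \emph{simple}, and we assume them throughout.

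NP-hardness does not tell the host how long a list she can find in the time she has, and Lee and Shoham leave approximation open. We first observe that polynomial time buys very little. For $\alpha=\beta=1$ it is NP-hard to tell whether the longest individually rational list has at least $n^{1-\eps}$ or at most $n^{\eps}$ of the $n$ agents.

Our main result describes what more time buys. Let the host have time $2^{O(n^\tau)}$, where $0<\tau<1$ is rational. For $\alpha=1$ and constant $\beta\geq1$, we give a deterministic algorithm that approximates the largest individually rational invitation within a factor $O(n^\delta)$, where
\begin{equation}\label{eq:curve}
\delta=\max_{k=0,1,2,\dots}\Big\{\frac{k}{k+1}-\frac{k\tau}{2}\Big\}.
\end{equation}
We prove that no smaller exponent is possible, even for $\beta=1$, unless the randomized Exponential Time Hypothesis (ETH) fails. The curve~\eqref{eq:curve} has infinitely many linear pieces, which meet at $\tau=1/3,1/6,1/10,\dots$. For $\alpha\ge2$ and $\beta\ge 1$, the optimal exponent under the same hypothesis is $1-\tau$. For example, ratio $O(\sqrt n)$ takes time about $2^{n^{1/6}}$ if each agent may require one other agent, and about $2^{n^{1/2}}$ if she may require two. These cases are all NP-complete in the classification of Lee and Shoham.

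We also find the optimal exponent when $\beta$ is a power of $n$, and, for $\alpha=1$ and constant $\beta$, when agents have weights. Our results apply to stable invitations if rejections are mutual. Without that condition it is already hard to decide whether any stable invitation exists.

Section~\ref{sec:related} reviews earlier work and the techniques that we borrow. Section~\ref{sec:main} defines the problem and treats the subexponential-time and polynomial-time cases in turn. Section~\ref{sec:future} closes with open questions.

\section{Related Work}\label{sec:related}

The model is due to Lee and Shoham~\cite{LS}. Its anonymous version is the one-activity case of the Group Activity Selection Problem of Darmann et al.~\cite{GASP}. For simple preferences, Lee and Shoham show that \GSIP\ is solvable in polynomial time if $\beta=0$ or $(\alpha,\beta)=(0,1)$, and is NP-complete otherwise. Lee and Vassilevska Williams~\cite{LW} refine the classification by taking the size of the invitation as a parameter, and they also study symmetric relations between agents. Eiben, Ganian and Ordyniak~\cite{EGO} study a common generalization of the two problems under structural parameters. These papers concern exact solutions. We know of no earlier study of the approximability of \GSIP\ with $\alpha,\beta\ge1$.

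The work closest to ours in method is that of Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}. Maximum Independent Set has an $r$-approximation in time $2^{n/r}n^{O(1)}$, obtained by splitting the vertices into $r$ groups~\cite{BEP}. They show by a randomized reduction that this is essentially optimal, and they also treat graphs of bounded degree. For $\alpha=0$ an individually rational invitation is just an independent set, so that case of our theorem is essentially theirs. We include it for completeness and because the case $\alpha=1$ uses it. Our Lemmas~\ref{lem:terms} and~\ref{lem:sparse} adapt the ingredients of their reduction: randomized gap amplification~\cite{BS,Z96}, the conflict graph of Feige et al.~\cite{FGLSS}, and Trevisan's degree reduction~\cite{T}.

Tight tradeoffs are also known for Max Minimal Vertex Cover~\cite{BLP} and Max Minimal Feedback Vertex Set~\cite{DHKLM}. There, ratio $r$ takes time roughly $2^{n/r^2}$ and $2^{n/r^{3/2}}$, respectively, so the exponent of the ratio is linear in $\tau$. The many pieces of~\eqref{eq:curve} come from a recursion whose depth depends on $\tau$ and whose levels all have different parameters.

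Our hard instances are nested in the manner of the lexicographic graph product, a familiar way to amplify gaps; see~\cite{CLN14} for related uses. The algorithm uses two standard tools, pairwise independent hashing and the partition of a tree into small clusters in the style of Frederickson~\cite{F}.

\section{Approximating the General Stable Invitation Problem}\label{sec:main}

\subsection{Definitions and Notation}

\begin{Def}
An \emph{instance} of \GSIP\ with simple preferences is a triple $I=(N,F,R)$. Here $N$ is a set of $n=|I|$ agents, and each $v\in N$ has an \emph{acceptance set} $F_v\subseteq N\setminus\{v\}$ and a \emph{rejection set} $R_v\subseteq N\setminus\{v\}$. We say that $v$ \emph{requires} the agents in $F_v$ and \emph{rejects} those in $R_v$. We call $I$ an \emph{$(\alpha,\beta)$-instance} if $|F_v|\le\alpha$ and $|R_v|\le\beta$ for all $v$. Rejections are \emph{mutual} if $u\in R_v$ implies $v\in R_u$.
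\end{Def}

\begin{Def}
An \emph{invitation} is a set $S\subseteq N$. It is \emph{closed} if $F_v\subseteq S$ for all $v\in S$, and \emph{conflict-free} if $R_v\cap S=\emptyset$ for all $v\in S$. It is \emph{individually rational} if it is closed and conflict-free. It is \emph{stable} if, moreover, every $v\notin S$ has $F_v\not\subseteq S$ or $R_v\cap S\ne\emptyset$.
\end{Def}

Let $\OPT(I)$ be the largest size of an individually rational invitation. An algorithm has \emph{ratio} $r$ if it returns an individually rational invitation of size at least $\OPT(I)/r$. A randomized algorithm must do so with probability at least $2/3$.

We write $\cl(Y)$ for the smallest closed set containing $Y$. If $O$ is individually rational and $Y\subseteq O$, then $\cl(Y)\subseteq O$, so $\cl(Y)$ is individually rational. For $U\subseteq N$, the instance $I[U]$ has agent set $U$ and sets $F_v\cap U$ and $R_v\cap U$. The \emph{acceptance graph} has an arc from each agent to each agent she requires. A \emph{forest instance} has $\alpha=1$, an acyclic acceptance graph, and mutual rejections.

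\begin{Lemma}\label{lem:mutual}
If rejections are mutual, every individually rational invitation can be extended to a stable one in polynomial time. In particular, the largest stable invitation has size $\OPT(I)$.
\end{Lemma}
\begin{proof}
Suppose that $S$ is individually rational and that some $v\notin S$ has $F_v\subseteq S$ and $R_v\cap S=\emptyset$. By mutuality nobody in $S$ rejects $v$, so $S\cup\{v\}$ is individually rational. Repeat until there is no such $v$.
\end{proof}

The \emph{randomized ETH} states that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $t$ clauses in time $2^{o(t)}$; see~\cite{IPZ}. We write $\ind(G)$ for the independence number of a graph $G$, and $\log$ for the logarithm to base $2$.

\subsection{Examples}

\begin{Exmp}[One requirement can make the optimum tiny]
Place the agents on a complete binary tree. Let each agent other than the root require her parent and reject her sibling. The stable invitations of this $(1,1)$-instance are the paths from the root to a leaf, so $\OPT=\log(n+1)$. If the requirements were dropped, more than half of the agents could attend.
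\end{Exmp}

\begin{Exmp}[Paths can be invited in part]\label{ex:leak}
Let $k=2^p\ge4$. For each $u\in\{0,\dots,k-1\}$ create a group of agents $(u,1),\dots,(u,k-1)$. Let $(u,i)$ reject $(u\oplus i,i)$, where $\oplus$ is bitwise exclusive or. Any two groups are then in conflict. If the requirements join each group into a cycle, then $\OPT=k-1$.

Suppose instead that $(u,i)$ requires only $(u,i-1)$, for $i\geq2$. Invite the first $\gcd(u,k)-1$ agents of group $u$. This is conflict-free, since for $u\neq v$ the number $u\oplus v$ is a nonzero multiple of $\min\{\gcd(u,k),\gcd(v,k)\}$. The invitation has $pk/2$ agents.
\end{Exmp}

When $\alpha=1$, the agents on a cycle cannot require anyone outside it. Nested constructions must therefore use paths, and must control the partial invitations seen in Example~\ref{ex:leak}.

\subsection{The Subexponential-time Case}

For $0<\tau<1$ and $0\le b\le1$, define
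\[
\delta_\alpha(\tau,b)=
\begin{cases}
\min\{b,\,1-\tau\} & \text{if }\alpha=0,\\[1mm]
\displaystyle\max_{k=0,1,2,\dots}\ \min\Big\{\frac{(1+b)k}{k+1}-\frac{k\tau}{2},\ 1-k\tau\Big\} & \text{if }\alpha=1,\\[3mm]
1-\tau & \text{if }\alpha\ge2.
\end{cases}
\]

\begin{Thm}\label{thm:main}
Fix $\alpha\in\{0,1,2,\dots\}\cup\{\infty\}$ and rationals $0<\tau<1$ and $0\le b\le1$. Let $\delta=\delta_\alpha(\tau,b)$. The following hold for \GSIP\ with simple preferences.
\begin{enumerate}
\item[(a)] For every constant $c\ge1$, a deterministic algorithm with running time $2^{O(n^\tau)}$ has ratio $O(n^\delta)$ on $(\alpha,cn^b)$-instances. Its output is stable if rejections are mutual.
\item[(b)] Assume the randomized ETH, and let $0<\eps<\delta$. No randomized algorithm with running time $2^{O(n^\tau)}$ has ratio $n^{\delta-\eps}$ on $(\alpha,n^b)$-instances, even if rejections are mutual. The same holds for approximating the largest stable invitation.
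\end{enumerate}
\end{Thm}

Taking $\alpha=1$ and $b=0$ in (b) gives the $(1,1)$-instances of Lee and Shoham. The statements about stability follow from the others by Lemma~\ref{lem:mutual}, so we work with individual rationality.

For $\alpha=1$, the algorithm and the reduction follow the same recursion. At level $j$, the algorithm handles $m_j$ agents with ratio about $m_j/d_j$. The reduction builds about $m_j$ agents, of whom either nearly $m_j$ or at most about $d_j$ can attend. The next lemma fixes these numbers. Put
\[
\rho(n,\beta,t)=\max_{k=0,1,2,\dots}\min\big\{(n\beta)^{k/(k+1)}t^{-k/2},\ nt^{-k}\big\},
\]
so that $\rho(n,n^b,n^\tau)=n^{\delta_1(\tau,b)}$.

\begin{Lemma}\label{lem:param}
Let $n\ge1$, $\beta\ge1$ and $t>1$ be reals. Let $M_k=\beta^kt^{k(k+1)/2}$, and let $h\geq0$ be the largest integer with $M_h\le n$. There is a real $m_0\in[1,\beta t]$ such that the sequences
\begin{equation}\label{eq:rec}
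d_0=\min\{m_0,t\},\qquad d_{j+1}=t\,d_j,\qquad m_{j+1}=t\beta\,d_j\,m_j
\end{equation}
satisfy $m_h=n$ and $m_h/d_h=\rho(n,\beta,t)$. Also $1\le d_j\le m_j$ for all $j$.
\end{Lemma}
\begin{proof}
Let $x_k=(n/M_k)^{1/(k+1)}$. Then $(n\beta)^{k/(k+1)}t^{-k/2}=n/(t^kx_k)$, and hence
\[
n/\rho=\min_k\, t^k\max\{1,x_k\}.
\]
For $k>h$ we have $x_k<1$, so the smallest of these terms is $t^{h+1}$. For $k\le h$ we have $x_k\ge1$, and for $1\le k\le h$,
\[
\frac{t^kx_k}{t^{k-1}x_{k-1}}=\Big(\frac{t^{k(k+1)/2}}{n\beta}\Big)^{1/(k(k+1))}\le1 .
\]
Therefore $n/\rho=t^h\min\{t,x_h\}$.

The recursion gives $d_h=t^hd_0$ and $m_h=M_hd_0^hm_0$. If $x_h\le t$, take $m_0=x_h$. Otherwise take $m_0=n/(M_ht^h)$. This exceeds $t$ because $x_h>t$, and is less than $\beta t$ because $n<M_{h+1}$. In both cases $m_h=n$ and $d_0=\min\{t,x_h\}$. The last assertion follows by induction.
\end{proof}

If $\beta=1$, then $x_h<t$, and the displayed quotient exceeds $1$ for $k>h$. Thus $n/\rho=\min_k t^kx_k$, which shows that $\delta_1(\tau,0)$ equals~\eqref{eq:curve}.

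\subsubsection{Easiness Result}

We begin with the splitting algorithm known for independent sets~\cite{BEP}.

\begin{Lemma}\label{lem:split}
For every integer $t\ge1$, ratio $\lceil n/t\rceil$ is achievable on all instances in time $2^tn^{O(1)}$.
\end{Lemma}
\begin{proof}
Split $N$ into $\lceil n/t\rceil$ groups of at most $t$ agents. Compute $\cl(Y)$ for every subset $Y$ of every group, and return the largest of these that is conflict-free. One choice of $Y$ is the largest intersection of a group with a fixed optimal invitation.
\end{proof}

When $\alpha=1$, the groups can be chosen so that each depends on the rest through a single agent. A \emph{gate} of a set $C\subseteq N$ is an agent outside $C$ whom some member of $C$ requires.

\begin{Lemma}\label{lem:cluster}
Given a $(1,\beta)$-instance and an integer $m\ge1$, one can partition $N$ in polynomial time into at most $4n/m+1$ \emph{clusters}, each with at most $m$ agents and at most one gate.
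\end{Lemma}
\begin{proof}
Let $k=\lceil m/2\rceil$, so $2k-1\le m$. Consider the weak components of the acceptance graph. Pack those with fewer than $k$ agents greedily into clusters of size between $k$ and $2k-1$, leaving at most one smaller cluster. These clusters have no gate.

Now take a component with $n'\ge k$ agents. It has at most one cycle. After deleting an arc of that cycle, if there is one, it is a tree directed toward a root. While some vertex of the remaining tree has at least $k$ proper descendants, choose a deepest such vertex $v$. The subtree of each child of $v$ has at most $k$ vertices, so some union of these subtrees has between $k$ and $2k-1$ vertices. Remove this union as a cluster. Its only gate is $v$.

At the end at most $k$ vertices remain, and they form one more cluster. Only the deleted arc can leave it. The component yields at most $n'/k+1\le2n'/k$ clusters. In total there are at most $2n/k+1\le4n/m+1$ clusters.
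\end{proof}

Algorithm~\ref{alg:step} is one level of the recursion. It examines $t$ clusters at a time. An agent who depends on many others in her cluster brings many attendees by herself. An agent who depends on few is unlikely to be affected by rejections between the sampled clusters, so she can be left to a recursive call.

The algorithm has positive integer parameters $t,\beta,d,m$ and takes an instance with at most $t\beta dm$ agents. Let $q$ be the power of two with $5\beta d\le q<10\beta d$. Lemma~\ref{lem:cluster} gives at most $4t\beta d+1\le tq$ clusters. Let $e\ge1$ be least with $q^e\ge t$, and choose $X\subseteq\mathbb F_q^e$ with $|X|=t$. Give the clusters distinct labels $(x,y)\in X\times\mathbb F_q$. Each pair $(u,z)\in\mathbb F_q^e\times\mathbb F_q$ defines a \emph{sample}, consisting of the clusters with $y=\langle u,x\rangle+z$.

There are $q^{e+1}\le q^2t$ samples, each with at most $t$ clusters. For a uniformly random sample $J$ and distinct clusters $C,C'$,
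\begin{equation}\label{eq:pair}
\Pr[C\in J]=1/q,\qquad \Pr[C\in J\text{ and }C'\in J]\le1/q^2 .
\end{equation}
For a sample $J$, a cluster $C\in J$ and an individually rational set $A$, let $U(C,J,A)$ be the set of agents $v\in C\setminus A$ such that
\begin{enumerate}
\item[(i)] $\cl(\{v\})\setminus A\subseteq C$;
\item[(ii)] $A\cup\cl(\{v\})$ is conflict-free; and
\item[(iii)] no agent of $\cl(\{v\})\setminus A$ rejects an agent in a cluster of $J$ other than $C$.
\end{enumerate}

\begin{algorithm}
\caption{One Level of the Approximation Algorithm}\label{alg:step}
\begin{algorithmic}[1]
\State \textbf{Input:} a $(1,\beta)$-instance $I$ with $|I|\le t\beta dm$; an algorithm $\mathcal B$ for at most $m$ agents
\State Compute the clusters, and number the agents within each cluster
\For{each sample $J$}
  \For{$i:=1,\dots,m$ and each set $Y$ of $i$-th agents of clusters in $J$}
    \State Record $\cl(Y)$ if it is conflict-free \label{line:deep}
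  \EndFor
  \For{each set $Y$ of gates of clusters in $J$ such that $A:=\cl(Y)$ is conflict-free}
    \State $S_C\gets\mathcal B\big(I[U(C,J,A)]\big)$ for each $C\in J$
    \State Record $A\cup\bigcup_{C\in J}S_C$ \label{line:shallow}
  \EndFor
\EndFor
\State \textbf{return} a largest recorded invitation
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:step}
If $\mathcal B$ has ratio $r\ge1$ on $(1,\beta)$-instances with at most $m$ agents, then Algorithm~\ref{alg:step} has ratio $25\beta d\max\{r,m/d\}$.
\end{Lemma}
\begin{proof}
We first check that every recorded set is individually rational. This is clear in line~\ref{line:deep}. If $v\in U(C,J,A)$ requires an agent $w\notin A$, then $w\in C$ by (i), and $w$ inherits (i)--(iii) from $v$. Hence $w\in U(C,J,A)$, and the set in line~\ref{line:shallow} is closed. There is no conflict within $A$ or within any $S_C$. There is none between $A$ and $S_C$ by (ii), and none between different sets $S_C$ by (iii).

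Let $O$ be an optimal invitation and $S$ the output. For an agent $v$ in cluster $C$, let $\pi(v)$ be the closure of $\{v\}$ in $I[C]$. Call $v$ \emph{deep} if $|\pi(v)|>d$, and \emph{shallow} otherwise. Split $O$ accordingly into $O_{\rm deep}$ and $O_{\rm sh}$.

\emph{Deep agents.} Choose $J$ and $i\in\{1,\dots,m\}$ uniformly and independently. Let $Y$ consist of those $i$-th agents of clusters in $J$ that lie in $O_{\rm deep}$. Then $\mathbb E|Y|=|O_{\rm deep}|/(qm)$. The set $\cl(Y)\subseteq O$ is recorded in line~\ref{line:deep}. It contains the sets $\pi(v)$ for $v\in Y$, which lie in different clusters. Hence
\begin{equation}\label{eq:deep}
|O_{\rm deep}|\le q\,(m/d)\,|S|.
\end{equation}

\emph{Shallow agents.} Call $v\in O_{\rm sh}$ \emph{good} for $J$ if her cluster is in $J$ and no agent of $\pi(v)$ rejects an agent in another cluster of $J$. The agents of $\pi(v)$ reject at most $\beta d$ agents. By~\eqref{eq:pair}, $v$ is good with probability at least $1/q-\beta d/q^2\ge4/(5q)$. Fix a sample $J$ with at least $4|O_{\rm sh}|/(5q)$ good agents. Let $Y$ be the set of those gates of clusters in $J$ that lie in $O$, and let $A=\cl(Y)\subseteq O$.

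Let $v\in C\setminus A$ be good. If the chain of requirements from $v$ leaves $C$, it does so at the gate of $C$. That gate then lies in $O$, and so in $Y$. Thus $\cl(\{v\})\setminus A\subseteq\pi(v)$, which gives (i) and (iii). Condition (ii) holds because $A\cup\cl(\{v\})\subseteq O$.

Every good agent therefore lies in $A$ or in one of the sets $O\cap U(C,J,A)$. Each of the latter is individually rational in $I[U(C,J,A)]$, so it has at most $r|S_C|$ agents. The number of good agents is thus at most $|A|+r\sum_C|S_C|\le r|S|$, and
\begin{equation}\label{eq:shallow}
|O_{\rm sh}|\le\tfrac54\,q\,r\,|S|.
\end{equation}
Add~\eqref{eq:deep} and~\eqref{eq:shallow}, and use $q<10\beta d$.
\end{proof}

\begin{Thm}\label{thm:alg}
Let $\beta\ge1$ and $t\ge2$ be integers, and let $h$ be as in Lemma~\ref{lem:param}. On $(1,\beta)$-instances with simple preferences, a deterministic algorithm achieves ratio $4\cdot50^h\rho(n,\beta,t)$ in time $2^{O((h+1)t)}n^{O(1)}$.
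\end{Thm}
\begin{proof}
Round the number $m_0$ of Lemma~\ref{lem:param} up to an integer, and define integers $d_j,m_j$ by~\eqref{eq:rec}. Rounding at most doubles $m_0$ and $d_0$. Since $m_h=M_hd_0^hm_0$, we obtain $n\le m_h\le2^{h+1}n$ and $m_h/d_h\le2^{h+1}\rho$.

Let $\mathcal B_0$ be the algorithm of Lemma~\ref{lem:split}. Let $\mathcal B_{j+1}$ be Algorithm~\ref{alg:step} with $d=d_j$, $m=m_j$ and $\mathcal B=\mathcal B_j$. We claim that $\mathcal B_j$ has ratio $2\cdot25^jm_j/d_j$ on instances with at most $m_j$ agents. For $j=0$ this holds because $\lceil m_0/t\rceil\le2m_0/d_0$. The inductive step follows from Lemma~\ref{lem:step} and the identity $\beta m_j=m_{j+1}/d_{j+1}$. Hence $\mathcal B_h$ has the stated ratio.

Let $q_j$ be the value of $q$ used by $\mathcal B_{j+1}$. For a suitable $P=m_h^{O(1)}$, the running time of $\mathcal B_j$ is at most $T_j$, where $T_0=2^tP$ and
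\[
T_{j+1}=q_j^2t\,2^t(P+tT_j)\le2(q_jt)^2\,2^t\,T_j\le200\cdot2^t\,(m_{j+1}/m_j)^2\,T_j .
\]
The product telescopes, giving $T_h\le(200\cdot2^t)^{h+1}m_h^2P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $n\ge2$, $t=\lceil n^\tau\rceil$ and $\beta=\lceil cn^b\rceil$. Lemma~\ref{lem:split} gives ratio $O(n^{1-\tau})$ for every $\alpha$.

If $\alpha=0$, join two agents whenever one rejects the other. Every subgraph of this graph has a vertex of degree at most $2\beta$. Repeatedly taking such a vertex and deleting its neighbors gives an independent set of size at least $n/(2\beta+1)$, hence ratio $O(n^b)$.

If $\alpha=1$, apply Theorem~\ref{thm:alg}. Here $h(h+1)/2\le1/\tau$, so $h$ is bounded by a constant, and $\rho(n,\beta,t)\le2c\,\rho(n,n^b,n^\tau)=2c\,n^\delta$.
\end{proof}

\subsubsection{Hardness Result}

From now on $t$ is the number of clauses of a 3-CNF formula $\varphi$, and asymptotic notation refers to $t\to\infty$. We use the PCP of almost linear size and few free bits that Moshkovitz and Raz~\cite{MR} obtain with the test of Samorodnitsky and Trevisan~\cite{ST}; see also~\cite[Theorem~4.2]{CLN}.

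\begin{Fact}
For every sufficiently large constant $k$, a polynomial-time algorithm turns $\varphi$ into $t^{1+o(1)}$ Boolean constraints. Each constraint involves at most $k^2+2k$ variables and is satisfied by at most $2^{2k}$ assignments to them. If $\varphi$ is satisfiable, some assignment satisfies at least half of the constraints. Otherwise, every assignment satisfies at most a $2^{1-k^2}$ fraction.
\end{Fact}

A \emph{term} is a conjunction of literals on distinct variables. For a list $\Pi$ of terms, possibly with repetitions, let $\val(\Pi)$ be the largest number of its members that one assignment satisfies. We use the Chernoff bound in the form $\Pr[Z\ge a]\le2^{-a}$, valid when $Z$ is a sum of independent indicators and $a\ge6\,\mathbb EZ$.

\begin{Lemma}\label{lem:terms}
Fix a rational $\gamma\ge1$ and $0<\eta<1$. A randomized polynomial-time algorithm turns $\varphi$ into a list $\Pi$ of $\lceil t^\gamma\rceil$ terms, each with $O(\log t)$ literals, on $t^{1+o(1)}$ variables. With probability $1-o(1)$, we have $\val(\Pi)\ge t^{\gamma-\eta}$ if $\varphi$ is satisfiable, and $\val(\Pi)\le t^{1+o(1)}$ otherwise.
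\end{Lemma}
\begin{proof}
Apply the Fact with $k$ so large that $(\gamma-1)(2k+1)/(k^2-2)\le\eta/2$. Draw a \emph{basic term} by choosing a constraint uniformly, and then one of its satisfying assignments uniformly. If the constraint has none, use a uniformly random assignment to a fixed set of $k^2$ extra variables instead. If $\varphi$ is satisfiable, some assignment satisfies a basic term with probability at least $p=2^{-2k-1}$. Otherwise, every assignment does so with probability at most $s=2^{2-k^2}$.

Let $\ell=1+\lfloor(\gamma-1)\log t/\log(1/s)\rfloor$, and take $\ell$ disjoint copies of the variables. This makes $T=t^{1+o(1)}$ variables in all. Form each member of $\Pi$ independently, as the conjunction of $\ell$ independent basic terms, one on each copy.

If $\varphi$ is satisfiable, a suitable assignment satisfies at least $t^\gamma p^\ell\ge p\,t^{\gamma-\eta/2}$ members in expectation. By Chebyshev's inequality it satisfies at least $t^{\gamma-\eta}$ with probability $1-o(1)$. If $\varphi$ is unsatisfiable, each assignment satisfies at most $\lceil t^\gamma\rceil s^\ell\le2t$ members in expectation. It satisfies $12t+T$ or more with probability at most $2^{-12t-T}$. Take a union bound over the $2^T$ assignments.
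\end{proof}

Next we represent the inconsistencies in $\Pi$ by a graph of any prescribed degree. We will need many different degrees for the same list.

\begin{Lemma}\label{lem:sparse}
Let $\Pi$ have $V\ge2$ terms with at most $W\ge1$ literals each, and let $L=48W^2\ln V$. Given an integer $\Delta\ge1$, a randomized polynomial-time algorithm builds a graph $G$ on $\Pi$ in which adjacent terms contain complementary literals. With probability at least $1-2/V$, its maximum degree is at most $\Delta$ and
\[
\ind(G)\le2\val(\Pi)+LV/\Delta .
\]
\end{Lemma}
\begin{proof}
If $\Delta\le L$, take the graph with no edges. Otherwise let $\lambda=\Delta/(6W)$, and let $n_x$ be the number of terms that involve the variable $x$. For each $x$, each term containing $x$ and each term containing $\neg x$, join the two terms with probability $\min\{1,\lambda/n_x\}$. All trials are independent.

The expected number of successful trials at any one term is at most $W\lambda=\Delta/6$. So some degree exceeds $\Delta$ with probability at most $V2^{-\Delta}\le1/V$.

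Let $\sigma$ be the least integer greater than $2\val(\Pi)+LV/\Delta$, and let $Q$ be a set of $\sigma$ members of $\Pi$. Let $y_x$ be the smaller of the numbers of occurrences of $x$ and of $\neg x$ in $Q$. Set each variable to satisfy its more frequent literal in $Q$. This assignment falsifies at most $\sum_xy_x$ members of $Q$ and satisfies fewer than $\sigma/2$, so $\sum_xy_x\ge\sigma/2$.

For each $x$, at least $y_x^2$ trials take place inside $Q$. Since $\sum_xn_x\le VW$, the Cauchy--Schwarz inequality shows that $Q$ is independent with probability at most
\[
\exp\Big(-\lambda\sum_{x:\,n_x>0}\frac{y_x^2}{n_x}\Big)\le\exp\Big(-\frac{\Delta\sigma^2}{24W^2V}\Big)\le\exp\Big(-\frac{L\sigma}{24W^2}\Big)=V^{-2\sigma}.
\]
There are at most $V^\sigma$ choices of $Q$, so one of them is independent with probability at most $1/V$.
\end{proof}

The following construction is one level of the reduction. Each term is represented by a path. To handle the problem of Example~\ref{ex:leak}, we divide the path into blocks of doubling length and give each block its own graph. The longer a prefix is, the fewer paths can have it invited.

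\begin{Lemma}\label{lem:layer}
Let $\beta\ge1$ be an integer, let $d\ge1$, and put $K=\lfloor\log d\rfloor$. Let $\Pi,V,L$ be as in Lemma~\ref{lem:sparse}. For $0\le k\le K$, let $G_k$ satisfy the conclusions of that lemma with $\Delta=\beta2^k$. Put
\[
H=2\val(\Pi)+\frac{2LV}{\beta d}.
\]
From a forest $(1,\beta)$-instance $I$ one can build a forest $(1,\beta)$-instance $I'$, in time polynomial in $|I'|$, such that $V|I|\le|I'|\le V(|I|+2d)$ and
\[
\val(\Pi)\cdot\OPT(I)\le\OPT(I')\le H\cdot\big(\OPT(I)+(2K+1)d\big).
\]
\end{Lemma}
\begin{proof}
For each member $u$ of $\Pi$, create a path of $2^{K+1}-1<2d$ agents, in which every agent but the first requires her predecessor. Divide it, from the start, into blocks $0,1,\dots,K$, where block $k$ has $2^k$ agents. Attach a copy of $I$ to the path: each agent of the copy whose acceptance set was empty now requires the last agent of the path.

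For each edge $uv$ of $G_k$, let one agent in block $k$ of $u$ and one agent in block $k$ of $v$ reject each other. As $G_k$ has maximum degree at most $\beta2^k$, the edges can be distributed so that no agent receives more than $\beta$. The result $I'$ is a forest $(1,\beta)$-instance of the stated size.

Terms satisfied by a common assignment are nonadjacent in every $G_k$. Inviting their paths, together with an optimal invitation in each of their copies of $I$, proves the lower bound.

Now let $S$ be individually rational in $I'$. Let $B_k$ be the set of terms whose blocks $0,\dots,k$ lie entirely in $S$. Then $B_k$ is independent in $G_k$. Since $d/2<2^K\le d$, we get
\[
|B_K|\le H\qquad\text{and}\qquad 2^k|B_k|\le2d\,\val(\Pi)+LV/\beta\le dH\quad(0\le k\le K).
\]
Block $0$ is a single agent. For $k\ge1$, block $k$ of $u$ can meet $S$ only if $u\in B_{k-1}$. The number of agents of $S$ on the new paths is therefore at most
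\[
|B_0|+\sum_{k=1}^K2^k|B_{k-1}|\le(2K+1)dH .
\]
Since $I$ has an acyclic acceptance graph, the copy attached to $u$ can meet $S$ only if $u\in B_K$. Each such copy contributes at most $\OPT(I)$ agents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The function $\delta_\alpha(\cdot,b)$ is continuous, because locally only finitely many $k$ matter. Choose a rational $\tau'\in(\tau,1)$ such that $\delta'=\delta_\alpha(\tau',b)>\delta-\eps/2$. Put $n_*=t^{1/\tau'}$ and $\beta=\lfloor n_*^b\rfloor\ge n_*^b/2$.

We will build an instance in randomized polynomial time. With probability $1-o(1)$, it will be an $(\alpha,\beta)$-instance with mutual rejections and $n$ agents, where $n_*\le n\le n_*^{1+o(1)}$, and it will satisfy
\begin{equation}\label{eq:gap}
\OPT\ge n_*^{1-\eps/4}\ \text{ if $\varphi$ is satisfiable},\qquad
\OPT\le n_*^{1-\delta'+o(1)}\ \text{ otherwise}.
\end{equation}

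This suffices. Since $\beta\le n^b$, an algorithm as in the theorem applies to the instance. If $\varphi$ is satisfiable, it finds an individually rational invitation of size at least $n_*^{1-\delta+3\eps/4-o(1)}$. Otherwise every such invitation has size at most $n_*^{1-\delta+\eps/2+o(1)}$. So it decides $\varphi$ with bounded error in time $2^{O(n^\tau)}=2^{o(t)}$, contrary to the randomized ETH.

Below, $\eta>0$ is a sufficiently small constant. We apply Lemma~\ref{lem:terms} a constant number of times, and Lemma~\ref{lem:sparse} $O(\log t)$ times, always with $V\ge t$ and $L=t^{o(1)}$. With probability $1-o(1)$ all applications succeed, and we assume that they do.

\medskip\noindent\emph{Case $\alpha=0$.} Take a list $\Pi$ of $\lceil n_*\rceil$ terms from Lemma~\ref{lem:terms}, and its graph $G$ with $\Delta=\beta$. The agents are the vertices, and neighbors reject each other. Then
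\[
\val(\Pi)\le\OPT\le2\val(\Pi)+n_*^{1-b+o(1)} .
\]
Since $t=n_*^{\tau'}$ and $1-\delta'=\max\{\tau',1-b\}$, this gives~\eqref{eq:gap}.

\medskip\noindent\emph{Case $\alpha=1$.} Apply Lemma~\ref{lem:param} to the triple $(n_*,n_*^b,t)$. The resulting $h$ does not depend on $t$, and all $m_j$ and $d_j$ are fixed rational powers of $t$. We build forest $(1,\beta)$-instances $I_0,\dots,I_h$ with $m_j\le|I_j|=O(m_j)$ and
\begin{equation}\label{eq:ind}
\OPT(I_j)\ge m_j\,t^{-(j+1)\eta}\ \text{ if $\varphi$ is satisfiable},\qquad
\OPT(I_j)\le d_j\,t^{o(1)}\ \text{ otherwise}.
\end{equation}

If $m_0\le t$, then $d_0=m_0$, and we let $I_0$ consist of $\lceil m_0\rceil$ agents with no constraints. Otherwise $d_0=t<m_0\le2\beta t$, and we use the construction for $\alpha=0$ with $\lceil m_0\rceil$ terms. For satisfiable $\varphi$ its optimum is at least $m_0t^{-\eta}$. For unsatisfiable $\varphi$ it is at most $t^{1+o(1)}+L\lceil m_0\rceil/\beta=t^{1+o(1)}$.

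Given $I_j$, take a list $\Pi$ of $V=\lceil m_{j+1}/m_j\rceil=\lceil t\,n_*^b\,d_j\rceil$ terms. Obtain $I_{j+1}$ from Lemma~\ref{lem:layer} with $d=d_j$. Its size is as claimed, because $d_j\le m_j$. If $\varphi$ is satisfiable, then $\val(\Pi)\ge(m_{j+1}/m_j)t^{-\eta}$, which gives the first half of~\eqref{eq:ind}. If not, then $\val(\Pi)\le t^{1+o(1)}$ and $V/(\beta d_j)=O(t)$. So $H\le t^{1+o(1)}$, and
\[
\OPT(I_{j+1})\le t^{1+o(1)}\big(d_jt^{o(1)}+O(d_j\log t)\big)=d_{j+1}t^{o(1)} .
\]
This proves~\eqref{eq:ind}. Since $m_h=n_*$ and $d_h=n_*^{1-\delta'}$, the instance $I_h$ satisfies~\eqref{eq:gap}.

\medskip\noindent\emph{Case $\alpha\ge2$.} Take a list $\Pi$ of $\lceil n_*\rceil$ terms on $T=t^{1+o(1)}$ variables, with at most $W$ literals each, where $2\le W=O(\log t)$. Create an agent for each literal, and let complementary literals reject each other. For each term create a cycle of $W$ agents. Its $i$-th agent requires the next agent on the cycle, and also the $i$-th literal of the term if there is one. This is a $(2,1)$-instance with $W\lceil n_*\rceil+2T$ agents.

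An individually rational invitation contains a consistent set of literals. If it meets a cycle, it contains the whole cycle and all literals of that term. Conversely, the true literals of any assignment can be invited together with the cycles of the terms it satisfies. Hence $\val(\Pi)\le\OPT\le T+W\val(\Pi)$. Since $t=n_*^{1-\delta'}$, this gives~\eqref{eq:gap}.
\end{proof}

\subsubsection{An Extension to Weighted Agents}

Lee and Shoham also propose maximizing the total weight of the attendees. Let the weights be nonnegative integers of polynomial bit length, and measure $\OPT$ and ratios by weight. A long chain of requirements may now be worth nothing, and this changes the curve. Define
\[
\delta_{\rm w}(\tau)=\max_{k=0,1,2,\dots}\big\{(1+\tau)(1-2^{-k})-k\tau\big\}.
\]

\begin{Thm}\label{thm:weighted}
Fix an integer $\beta\ge1$ and a rational $0<\tau<1$. On weighted $(1,\beta)$-instances with simple preferences, ratio $O(n^{\delta_{\rm w}(\tau)})$ is achievable in time $2^{O(n^\tau)}$. Under the randomized ETH, ratio $n^{\delta_{\rm w}(\tau)-\eps}$ is not achievable in that time for any $\eps>0$, even on $(1,1)$-instances with mutual rejections and weights in $\{0,1\}$. For mutual rejections, both statements also hold for stable invitations.
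\end{Thm}
\begin{proof}
The $k$-th expression in the maximum minus the previous one is $(1+\tau)2^{-k}-\tau$. So the maximum is attained at the $h$ with $2^h\le1+1/\tau<2^{h+1}$. Put $\mu_0=(1+1/\tau)2^{-h}-1\in[0,1)$ and $\mu_{j+1}=2\mu_j+1$. Then
\[
\mu_h=1/\tau,\qquad \sum_{j<h}\mu_j=\mu_h-\mu_0-h=\delta_{\rm w}(\tau)/\tau .
\]

For the algorithm, let $t=\lceil n^\tau\rceil$, $m_0=\lceil t^{\mu_0}\rceil\le t$ and $m_{j+1}=t\beta m_j^2$. Then $t^{\mu_j}\le m_j=O(t^{\mu_j})$, so $m_h\geq n$. Solve instances with at most $m_0$ agents exactly. At level $j+1$, use Algorithm~\ref{alg:step} with $d=m=m_j$, returning the heaviest recorded set. No agent is deep, and the proof of~\eqref{eq:shallow} is valid with weights in place of cardinalities. The ratio is at most $\prod_{j<h}25\beta m_j=O(n^{\delta_{\rm w}(\tau)})$. The running time is bounded as in Theorem~\ref{thm:alg}.

For the lower bound, define $h$ and $\mu_j$ from a rational $\tau'$ slightly larger than $\tau$, and let $t$ be the number of clauses of $\varphi$. Let $I_0$ consist of $\lceil t^{\mu_0}\rceil$ unconstrained agents of weight $1$. Obtain $I_{j+1}$ from $I_j$ by Lemma~\ref{lem:layer} with $\beta=1$, $d=t^{\mu_j}$ and $V=\lceil t^{1+\mu_j}\rceil$, and give the new paths weight $0$. Then $|I_j|=\Theta(t^{\mu_j})$.

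By the proof of that lemma, this step multiplies the optimum by at least $\val(\Pi)\ge t^{1+\mu_j-\eta}$ if $\varphi$ is satisfiable, and by at most $H\le t^{1+o(1)}$ otherwise. So $I_h$ has $\Theta(t^{1/\tau'})$ agents, and the bounds on its optimum in the two cases differ by a factor $t^{\delta_{\rm w}(\tau')/\tau'-h\eta-o(1)}$. We conclude as in Theorem~\ref{thm:main}(b). Finally, the extension in Lemma~\ref{lem:mutual} does not decrease weight.
\end{proof}

\subsection{The Polynomial-time Case}

As $\tau\to0$, the exponent~\eqref{eq:curve} tends to $1$. At this end of the curve, nesting gives a deterministic reduction, so the assumption $\mathrm P\ne\mathrm{NP}$ suffices. Our algorithm still improves on the ratio $n$ by more than any power of $\log n$.

\begin{Thm}\label{thm:poly}
The following hold for \GSIP\ with simple preferences.
\begin{enumerate}
\item[(a)] For fixed $\beta\geq1$, ratio $n/2^{(1-o(1))\sqrt{\log n\log\log n}}$ is achievable in polynomial time on $(1,\beta)$-instances. The output is stable if rejections are mutual.
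\item[(b)] For every $0<\eps<1/2$, it is NP-hard to distinguish forest $(1,1)$-instances that have a stable invitation of size at least $n^{1-\eps}$ from those in which every individually rational invitation has size at most $n^\eps$.
\end{enumerate}
\end{Thm}
\begin{proof}
(a) Use Theorem~\ref{thm:alg} with $t=\lceil\sqrt{\log n}\,\rceil$. Then $h=(2+o(1))\sqrt{\log n/\log\log n}$, so $(h+1)t=O(\log n)$ and the running time is polynomial. By Lemma~\ref{lem:param}, $\rho\le n/t^h$. The ratio is at most $4n(50/t)^h$, which has the stated form. Lemma~\ref{lem:mutual} gives stability.

(b) Fix an integer $h>3/\eps$. By Zuckerman's derandomization~\cite{Z07} of H\aa stad's theorem~\cite{H}, it is NP-hard to distinguish $k$-vertex graphs $G$ with $\ind(G)\ge k^{1-1/h}$ from those with $\ind(G)\le k^{1/h}$.

Let $I_0$ be a single agent. To build $I_{j+1}$, create for each vertex $u$ a path of $k$ agents $(u,v)$, one for each vertex $v$. Attach a copy of $I_j$ to each path as in Lemma~\ref{lem:layer}. For each edge $uv$, let $(u,v)$ and $(v,u)$ reject each other. A set of paths can be invited in full exactly when the corresponding vertices are independent. Hence
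\[
\ind(G)\,\OPT(I_j)\le\OPT(I_{j+1})\le k^2+\ind(G)\,\OPT(I_j).
\]
It follows that $\ind(G)^h\le\OPT(I_h)\le(h+1)k^2\ind(G)^h$. The number of agents satisfies $k^h\le n\le(h+1)k^{h+1}$. For large $k$, the optimum is at least $k^{h-1}\ge n^{1-\eps}$ in the first case, and at most $(h+1)k^3\le n^\eps$ in the second. Apply Lemma~\ref{lem:mutual}.
\end{proof}

\subsection{Note on the Assumptions}

Neither mutuality nor simple preferences can just be dropped from our guarantees for stable invitations.

Without mutuality, it is NP-hard to decide whether a $(0,2)$-instance or a $(1,1)$-instance has any stable invitation, and under ETH this cannot be done in time $2^{o(n)}$. This is essentially the known hardness of finding kernels in digraphs~\cite{Fr}. To see it, represent each variable of $\varphi$ by two agents who reject each other. In a stable invitation, an agent who rejects $u$ and $v$ and requires nobody attends exactly when neither of them does. So $O(t)$ such agents evaluate $\varphi$ as a circuit of NOR gates. Add three agents who reject one another cyclically, and let one of them also reject the output agent. A stable invitation then exists exactly when $\varphi$ is satisfiable. To obtain a $(1,1)$-instance, let an agent who rejects $u$ and $v$ instead reject $v$ and require a new agent who rejects $u$.

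If agents may find some sizes unacceptable, as in the full model of~\cite{LS}, then no finite ratio is achievable in polynomial time on forest $(1,1)$-instances unless $\mathrm P=\mathrm{NP}$. In a forest instance, an individually rational invitation can be shrunk one agent at a time. So if everyone accepts only the size $k$, a nonempty stable invitation exists exactly when the original optimum is at least $k$. The same is true for individually rational invitations. Deciding this is NP-hard by Theorem~\ref{thm:poly}(b).

Table~\ref{tbl:summary} places our results for constant $\beta$ in the classification of Lee and Shoham.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}\hline
 & $\beta=0$ & $\beta=1$ & constant $\beta\ge2$\\ \hline
$\alpha=0$ & P & P & $O(1)$\\ \hline
$\alpha=1$ & P & \multicolumn{2}{c|}{$\boldsymbol{n^{\max_k\{k/(k+1)-k\tau/2\}}}$}\\ \hline
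$\alpha\ge2$ & P & \multicolumn{2}{c|}{$\boldsymbol{n^{1-\tau}}$}\\ \hline
\end{tabular}
\caption{Ratios achievable, up to constant factors, in time $2^{O(n^\tau)}$ with simple preferences. They apply to individually rational invitations, and to stable invitations when rejections are mutual. Entries marked P are exactly solvable in polynomial time~\cite{LS}. The exponents in bold are optimal under the randomized ETH.}
\label{tbl:summary}
\end{table}

\section{Contributions and Future Work}\label{sec:future}

For simple preferences, we strengthened the NP-hardness of $(1,1)$-instances to hardness of approximation within $n^{1-\eps}$. Under the randomized ETH, we then determined the optimal exponent of the ratio in time $2^{O(n^\tau)}$, for every $\alpha$ and every bound $n^b$ on the rejection sets, with $\tau$ and $b$ rational. These results concern individually rational invitations in general, and stable invitations when rejections are mutual. They show that allowing each agent one requirement rather than two makes a substantial computational difference.

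Several questions remain. Our subexponential lower bounds use randomness in Lemmas~\ref{lem:terms} and~\ref{lem:sparse}, and we do not know whether the deterministic ETH suffices. We also do not know whether the factor $2^{\sqrt{\log n\log\log n}}$ saved in Theorem~\ref{thm:poly}(a) is of the right order. Finally, we have assumed truthful agents. Lee and Shoham ask for strategy-proof mechanisms with approximation guarantees. Our lower bounds apply to any such mechanism with the corresponding running time, and it is open whether one can match them.

\end{document}
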